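\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Def}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Supp}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UM}{\mathcal{U}_M}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\en}{\mathfrak{e}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
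\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\oo}{\boldsymbol{\omega}}
\newcommand{\nnu}{\boldsymbol{\nu}}
\newcommand{\pb}{\overline{\varphi}}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\cb}{\overline{\chi}}
\newcommand{\ub}{\overline{\uu}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\sa}{\mathrm{s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}

\title{A two-thirds scaling law for optimal chemotherapy\\ in the core of a three-dimensional brain tumor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the three-dimensional brain tumor model with lactate, viscoelasticity, and damage whose optimal control was studied in \cite{CM}. We ask what an optimal chemotherapy looks like when the cost tracks the tumor and charges the total dose, and the drug concentration is only required to lie between $0$ and $M$. We treat data for which the limiting treatment plan is bounded, has bounded variation, and acts only in an interior region where the tumor exceeds half of the carrying capacity. The plan is assumed to satisfy a first-order condition with a regular adjoint state, and the tracking weight to be large enough. We prove that the optimal value exceeds its limit as $M\to\infty$ by $M^{-2/3}$, up to logarithmic factors. Therapies whose variation in time stays bounded lose at least a multiple of $(M\log M)^{-1/2}$. In an averaged sense, every optimal therapy works in spots of radius $M^{-1/3+o(1)}$ that stay in one place only for a time $M^{-2/3+o(1)}$. The lower bound comes from a weighted gradient estimate, and the upper bound from a random cloud of fast-moving spots.
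\end{abstract}

\section{Introduction}

A cytotoxic drug acts mostly on dividing cells, so the crowded interior of a glioma responds poorly to it. The hypothesis of Norton and Simon \cite{NS} expresses this by taking the kill rate proportional to the growth rate of the untreated tumor. For ordinary differential equations, much is known about the dosing schedules to which this and other kill laws lead (see, e.g., \cite{SL}, \cite{FPS}). In a spatial model one must also decide where the drug goes. Cavalleri and Miranville \cite{CM} inserted a kill term of Norton--Simon type into the brain tumor system of \cite{CCMR}, and obtained the existence of optimal controls together with first-order necessary conditions. Since the problem is not convex, these conditions determine neither the optimal value nor the shape of a best treatment. The present paper describes both, asymptotically, when the drug is aimed at the dense part of the tumor and high local concentrations are allowed.

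Among related works, \cite{GLS} includes the total dose in the cost for a tumor model with mechanical effects, and \cite{YKM}, \cite{BGP} optimize treatments for scalar reaction-diffusion models. Oscillating perturbations are used in \cite{Ma}, \cite{MN} to prove bang-bang properties of parabolic controls, and measure-valued harvesting strategies appear in \cite{BCS}. The closest quantitative result we know is the fragmentation rate in \cite{MNP}, which concerns a stationary logistic problem with small diffusivity. That many small sinks act like a distributed one is the classical observation of \cite{CiMu}. Our strategy of matching a lower bound for all competitors with an explicit microstructure follows \cite{KM}. Here the microstructure has to depend on time.

\medskip
\noindent\textbf{The model.} Let $\Omega\subset\RR^3$ be a bounded $C^2$ domain with outer normal $\nnu$, and let $Q=\Omega\times(0,T)$. The state system of \cite{CM} reads
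\begin{subequations}\label{eq:state}
\begin{align}
&\partial_t\varphi-\Delta\varphi=F(\varphi,\sigma,z)-\chi\,h(\varphi),\label{eq:phi}\\
&\partial_t\sigma-\Delta\sigma=\Lambda(\varphi,\sigma,z),\label{eq:sigma}\\
&-\diver\left[\A\varepsilon(\partial_t\uu)+\B(\varphi,z)\varepsilon(\uu)\right]=\ff,\label{eq:u}\\
&\partial_tz-\Delta z+\beta(z)+\pi(z)=\iota-\Psi(\varphi,\varepsilon(\uu)),\label{eq:z}
\end{align}
\end{subequations}
where
\[
h(\varphi)=\varphi\Big(1-\frac{\varphi}{N}\Big),\quad F=p(\sigma,z)h(\varphi)-g(\sigma,z)\varphi,\quad
\Lambda=\chi_2S(\varphi,z)-\frac{k_1(\varphi,z)\sigma}{k_2(\varphi,z)+\sigma}.
\]
The unknowns are the tumor density $\varphi\in[0,N]$, the lactate $\sigma$, the displacement $\uu$ with strain $\varepsilon(\uu)$, and the damage $z$. Our control is the concentration $\chi$ of the cytotoxic drug. The lactate therapy $\chi_2$ is prescribed. We impose
\begin{equation}\label{eq:bc}
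\begin{gathered}
\partial_{\nnu}\varphi=\partial_{\nnu}z=0,\quad \partial_{\nnu}\sigma=\sigma_\Gamma-\sigma,\quad \uu=0\quad\text{on }\partial\Omega,\\
(\varphi,\sigma,\uu,z)(0)=(\varphi_0,\sigma_0,\uu_0,z_0).
\end{gathered}
\end{equation}

\noindent\textbf{The cost functional.} We minimize
\begin{equation}\label{eq:J}
\begin{gathered}
J(\chi)=J_0(\varphi)+\lambda\int_Q\chi\qquad\text{over}\qquad\UM=\{\chi\in L^\infty(Q):0\le\chi\le M\},\\
J_0(\varphi)=\frac{\alpha_1}{2}\norm{\varphi-\varphi_Q}_{L^2(Q)}^2+\frac{\alpha_2}{2}\norm{\varphi(T)-\varphi_\Omega}_{L^2(\Omega)}^2+\alpha_3\int_\Omega\varphi(T).
\end{gathered}
\end{equation}
Thus we keep the three tumor terms of the functional in \cite{CM} and measure toxicity by the total dose. We drop the quadratic regularization of the control and the bound on its gradient, which suppress the structures we are looking for (Remark \ref{rem:L2}).

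\medskip
\noindent\textbf{Aim and plan of the paper.} A unit of drug kills most cells where $\varphi=N/2$. In a denser region it therefore pays to hold small spots at this level and let diffusion bring cells to them. Suppose the spots have radius $a$. The constraint $\chi\le M$ forces $\varphi$ to vary by about $(Ma^2)^{-1}$ across the treated layer, which wastes a fraction $(Ma^2)^{-2}$ of the dose. The spots also cause a squared tracking error. It is of order $a^{4/3}$ if they rest, because each one builds up a wide depleted halo, but only of order $a^2$ if they outrun their halos. Optimizing in $a$ suggests the losses $M^{-1/2}$ and $M^{-2/3}$, respectively.

To make this precise, we fix a tumor evolution $\pb$ produced by a bounded control of bounded variation that acts away from $\partial\Omega$ and only where $N/2<\pb<N$. We call this a core plan. Suppose that it satisfies the first-order condition \ref{H:cert} below, which includes a lower bound on $\alpha_1$. Every core plan does so for suitable targets. Our main result, Theorem \ref{thm:main}, identifies the limit $J_\infty$ of the optimal values and states that, for large $M$,
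\[
c\,(M\log M)^{-2/3}\le\min_{\UM}J-J_\infty\le C\,M^{-2/3}(\log M)^{7/3}.
\]
It also shows that controls with a fixed bound on their variation in time lose at least $c\,(M\log M)^{-1/2}$, and it gives the length and time scales of all global minimizers.

Section \ref{sec:state} deals with the state system. In Section \ref{sec:control} we introduce the defect of a therapy, which is its squared distance from the plan plus the dose it wastes. We bound the least defect from below in Section \ref{sec:lower} and from above in Section \ref{sec:upper}, and we describe the therapies with nearly least defect in Section \ref{sec:scales}. These three sections apply to every core plan and do not use \ref{H:cert}. In Section \ref{sec:adjoint} the adjoint system converts them into statements about $J$.

\section{The state system}\label{sec:state}

\subsection{Notation and preliminaries}

\textbf{Notation.} We set $H=L^2(\Omega)$, $V=H^1(\Omega)$, $V_0=H^1_0(\Omega)$, $X=C^{0,1/2}(\overline\Omega)$, and $W=\{v\in H^2(\Omega):\partial_{\nnu}v=0\}$, also for vector and matrix fields. Both $W$ and $W^{1,6}(\Omega)$ embed in $X$. The interval $(0,T)$ is omitted from Bochner spaces, and $L^\infty(X)$ denotes the functions on $Q$ whose $X$-norm is essentially bounded in time. We write $Q_t=\Omega\times(0,t)$ and $r_\pm=\max\{\pm r,0\}$. The heat kernel of $\RR^3$ is $G$, and $\GG f(t)=\int_0^tG(t-\tau)*f(\tau)\dd\tau$. The positive constants $c,C$ may depend on the data, on the reference plan, and on fixed cutoff functions, but never on $M$ or on the competing control.

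\medskip
\noindent\textbf{Useful results.} We use four classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:heat} For $0<t\le T$, the Neumann heat semigroup $e^{t\Delta}$ is bounded on $W$, maps $L^6$ into $W^{1,6}$ with norm at most $Ct^{-1/2}$, and maps $H$ into $L^\infty$ with norm at most $Ct^{-3/4}$ (see \cite{Lu}).
\item\label{F:ell} Let $\A$ be constant, symmetric, and positive definite. For a matrix field $E$, put $\TT E=\varepsilon(\vv)$, where $\vv\in V_0$ solves $\int_\Omega\A\varepsilon(\vv):\varepsilon(\boldsymbol\theta)=\int_\Omega E:\varepsilon(\boldsymbol\theta)$ for all $\boldsymbol\theta\in V_0$. Then $\TT$ is bounded on $H$, $L^6$, and $X$. The Dirichlet problem with a body force in $L^6$ has its solution in $W^{2,6}$ (see \cite[Chapter 6]{Mo}).
\item\label{F:CZ} On $\RR^3\times(0,T)$ one has $\norm{D^2\GG f}_{L^m}\le Cm\norm{f}_{L^m}$ for $2\le m<\infty$, with $C$ independent of $m$. This is the Calder\'on--Zygmund inequality, with the constant given by interpolation and duality (see \cite[Chapter I]{St}).
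\item\label{F:Poisson} Let $\Xi$ be a Poisson process with finite intensity measure $\Pi$. Then $\sum_{j\in\Xi}\phi(j)$ has mean $\int\phi\dd\Pi$ and variance $\int\phi^2\dd\Pi$ for bounded $\phi$. For nonnegative $\phi$ the Mecke formula $\EE\sum_{j\in\Xi}\phi(j,\Xi)=\int\EE\,\phi(j,\Xi+\delta_j)\dd\Pi(j)$ holds (see \cite[Chapter 4]{LP}).
\end{enumerate}

\subsection{Hypotheses}

The following assumptions hold throughout.
\begin{enumerate}[label=(H\arabic*),series=hyp]
\item The functions $p,g,k_1,k_2,S\in C^2(\RR^2)$ are nonnegative, bounded, and Lipschitz, with $\inf k_2>0$. Moreover, $N>0$ and $0\le\chi_2\in L^\infty(Q)$.
\item The tensor $\A$ is constant, symmetric, and positive definite. The tensor $\B\in C^2(\RR^2)$ is symmetric, bounded, and Lipschitz.
\item The function $\beta\in C^2(0,1)$ is nondecreasing, with $\beta(0^+)=-\infty$ and $\beta(1^-)=+\infty$, and $\pi\in C^2(0,1)$ is Lipschitz. Moreover, $\iota\in L^\infty(Q)$ and $\Psi\in W^{2,\infty}(\Omega\times\RR\times\RR^{3\times3})$.
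\item The data $\sigma_0,\sigma_\Gamma$ are bounded and nonnegative, and $\varphi_0,z_0\in W$ satisfy $0\le\varphi_0\le N$ and $0<z_0<1$ on $\overline\Omega$.
\item\label{H:mech} We have $\ff\in L^\infty(Q)$ and $\uu_0\in V_0$ with $\varepsilon(\uu_0)\in X$.
\item We have $\alpha_1,\lambda>0$, $\alpha_2,\alpha_3\ge0$, $\varphi_Q\in L^2(Q)$, and $\varphi_\Omega\in H$.
\end{enumerate}
As regards the state system, only \ref{H:mech} asks for more regularity than \cite{CM}. It makes the strain bounded.

\subsection{Well-posedness and uniform estimates}

We need controls that are merely bounded, and estimates that do not depend on their size. It is convenient to allow other kill laws as well.

\begin{prop}\label{prop:state}
Let $0\le\chi\in L^\infty(Q)$, and let $\tilde h:[0,N]\to[0,\infty)$ be Lipschitz with $\tilde h(0)=0$. Replace the last term of \eqref{eq:phi} by $-\mu$, where $\mu=\chi\tilde h(\varphi)$. Then \eqref{eq:state}--\eqref{eq:bc} has a unique solution with
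\begin{gather*}
\varphi,z\in H^1(H)\cap L^2(W)\cap L^\infty(X)\subset C(\overline Q),\qquad\sigma\in H^1(V')\cap L^2(V),\\
\uu\in W^{1,\infty}(V_0),\quad\varepsilon(\uu)\in L^\infty(X),\quad 0\le\varphi\le N,\quad0\le\sigma\le C,\quad c\le z\le1-c.
\end{gather*}
It satisfies
\begin{equation}\label{eq:basic}
\norm{F}_{L^\infty(Q)}+\int_Q\mu+\int_Q|\nabla\varphi|^2\le C.
\end{equation}
Fix one such solution, marked by a bar. For any other one, with $\xi=\varphi-\pb$, for $t\le T$ and for $\eta\in C_c^\infty(Q)$,
\begin{gather}
\norm{(\sigma-\overline\sigma,\ z-\overline z,\ \varepsilon(\uu-\ub),\ F-\overline F)}_{L^2(Q_t)}\le C\norm{\xi}_{L^2(Q_t)},\label{eq:lip}\\
\Big|\int_Q\eta(\mu-\mb)\Big|\le C_\eta\norm{\xi}_{L^2(Q)},\qquad\sup_Q\xi\le C\norm{\xi}_{L^2(Q)}^{4/9}.\label{eq:oneside}
\end{gather}
\end{prop}

\begin{proof}
The separation argument of \cite[Section 2.4]{CM} uses only the boundedness of $\iota$ and $\Psi$. It confines $z$ to a fixed compact subinterval of $(0,1)$, outside which we may take $\beta+\pi$ constant. Likewise we may put $|\sigma|$ in the denominator of $\Lambda$, and comparison gives $0\le\sigma\le C$. Equation \eqref{eq:u} is equivalent to
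\begin{equation}\label{eq:ode}
\partial_t\varepsilon(\uu)+\TT[\B(\varphi,z)\varepsilon(\uu)]=E_0,
\end{equation}
where $E_0\in L^\infty(X)$ is determined by $\ff$. By \ref{F:ell}, this linear equation has a solution bounded in $L^\infty(L^6)$, uniformly over all measurable $\varphi,z$. For two pairs $(\varphi_i,z_i)$ we have
\begin{equation}\label{eq:Bdiff}
\norm{(\B(\varphi_1,z_1)-\B(\varphi_2,z_2))\varepsilon(\uu_2)}_H\le C\norm{(\varphi_1-\varphi_2,z_1-z_2)}_{L^3}.
\end{equation}
Hence $\norm{\varepsilon(\uu_1-\uu_2)(t)}_H$ is bounded by a multiple of the integral over $(0,t)$ of the right-hand side.

Truncate $\varphi$ to $[0,N]$ in all nonlinearities. Given $(\varphi,\sigma,z)\in L^2(L^3)$, compute $\uu$ from \eqref{eq:ode}, evaluate the nonlinearities, and solve the three resulting heat equations. The sources are bounded. They depend on the input in a Lipschitz way from $L^2(L^3)$ to $L^2(H)$, and the constant does not increase if both norms carry the weight $e^{-\gamma t}$. By the energy estimate, the solution map from the weighted $L^2(H)$ to the weighted $L^2(V)$ has norm $O(\gamma^{-1/2})$. For large $\gamma$ we obtain a contraction, and hence a unique solution. Testing with $\varphi_-$ and $(\varphi-N)_+$ removes the truncation.

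By \ref{F:heat}, $\varphi,z\in L^\infty(X)$. Then the Picard iterates of \eqref{eq:ode} converge in $L^\infty(X)$, so $\varepsilon(\uu)\in L^\infty(X)$. Testing the tumor equation with $1$ and with $\varphi$ gives \eqref{eq:basic}. Since $\varepsilon(\ub)$ is bounded, \eqref{eq:Bdiff} holds with $H$ in place of $L^3$ when $\uu_2=\ub$. The energy estimates for the differences of \eqref{eq:sigma}, \eqref{eq:ode}, \eqref{eq:z} and Gronwall's lemma now give \eqref{eq:lip}.

Finally, $\partial_t\xi-\Delta\xi=F-\overline F-(\mu-\mb)$. Testing with $\eta$ proves the first part of \eqref{eq:oneside}. The right-hand side is at most $C$, so $\xi(t)\le e^{s\Delta}\xi(t-s)+Cs$ for $s\le t$. We average over $s\in(\tau,2\tau)$ if $t\ge2\tau$, and take $s=t$ otherwise. By \ref{F:heat}, $\xi\le C\tau^{-5/4}\norm{\xi}_{L^2(Q)}+C\tau$, and it remains to optimize in $\tau$.
\end{proof}

\section{The optimal control problem}\label{sec:control}

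Unless stated otherwise, $\tilde h=h$ from now on, and $\mu=\chi h(\varphi)$ is the kill rate of $\chi$.

\begin{prop}
For every $M>0$, the functional $J$ attains its minimum on $\UM$.
\end{prop}

\begin{proof}
A minimizing sequence has a subsequence that converges weakly-$*$ in $\UM$. The densities are bounded in $H^1(H)\cap L^\infty(X)$, so we may assume that they converge uniformly. The strains are uniformly bounded for fixed $M$, so the other components converge by \eqref{eq:lip}. We can thus pass to the limit in the system and in $J$.
\end{proof}

Our analysis starts from the identity
\begin{equation}\label{eq:split}
\chi=\frac4N\,\mu+\chi\Big(\frac{2\varphi}{N}-1\Big)^2.
\end{equation}
The first term is the least dose that can produce the kill rate $\mu$. The second is wasted.

\begin{defn}\label{def:plan}
Let $0\le\cb\in L^\infty(Q)\cap BV(Q)$ be nonzero, with density $\pb$, kill rate $\mb$, and support $\Supp\subset\overline Q$. We call $\cb$ a \emph{core plan} if
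\[
\Supp\subset\Omega\times[0,T]\qquad\text{and}\qquad N/2<\pb<N\quad\text{on }\Supp.
\]
Its \emph{core} is the open set $\Core=\{(x,t)\in Q:\pb(x,t)>N/2\}$. The \emph{waste} and the \emph{defect} of a control $\chi$ are
\[
\WW(\chi)=\int_Q\chi\Big(\frac{2\varphi}{N}-1\Big)^2,\qquad\Def(\chi)=\norm{\varphi-\pb}_{L^2(Q)}^2+\WW(\chi).
\]
\end{defn}

Core plans exist as soon as $N/2<\varphi_0<N$ at some point of $\Omega$: one may treat a small ball around that point for a short time. We fix a core plan for the rest of the paper.

\begin{remark}\label{rem:saving}
The control $\cb$ serves only to generate $\pb$, and its own defect is positive. If $\Def(\chi_M)\to0$, then \eqref{eq:oneside} and \eqref{eq:split} give $\chi_M\to\frac4N\mb=\frac4Nh(\pb)\,\cb$ as distributions in $Q$. Where $\pb=0.95N$, for instance, the same evolution is reached with $19\%$ of the dose.
\end{remark}

\section{A lower bound for the defect}\label{sec:lower}

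In this section and in Section \ref{sec:scales}, we consider $M\ge e^2$, a control $\chi\in\UM$, and a number $\delta\in[1/M,1]$ with $\Def(\chi)\le\delta^2$. We put $y=\varphi-N/2$ and $f=F-\mu$, so that $\partial_ty-\Delta y=f$ and $|y|\le N/2$. Then
\begin{equation}\label{eq:mu}
0\le\mu\le CM,\qquad\int_Q\mu\,(\delta^2+y^2)\le C\delta^2,\qquad\int_{\Core}y_-^2\le\delta^2.
\end{equation}
For $\Theta\in C^{1,1}_{\rm loc}(\RR)$ and $\eta\in C_c^\infty(Q)$, the chain rule gives
\begin{equation}\label{eq:chain}
\int_Q\eta\,\Theta''(y)|\nabla y|^2=\int_Q\eta\,\Theta'(y)f+\int_Q\Theta(y)(\partial_t\eta+\Delta\eta).
\end{equation}
We first estimate the gradient near the level $y=0$, where most of the drug acts.

\begin{lemma}\label{lem:layer}
For every compact $O\subset\Core$,
\[
\int_O\frac{|\nabla y|^4}{\delta^2+y^2}\le CM\log M.
\]
\end{lemma}

\begin{proof}
Take $\eta\in C_c^\infty(\Core)$ with $0\le\eta\le1$ and $\eta=1$ on $O$, and let $O'=\supp\eta$. We have $|f|\le CM$ and $\int_Qf^2\le CM$. The function $y-\GG(1_Qf)$ solves the homogeneous heat equation in $Q$, and its $L^2$ norm is at most $C\sqrt M$. Interior estimates and \ref{F:CZ} yield, for $m\ge2$,
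\begin{equation}\label{eq:interior}
\norm{D^2y}_{L^2(O')}^2\le CM,\qquad\norm{\nabla y}_{L^\infty(O')}\le CM,\qquad\norm{D^2y}_{L^m(O')}\le CmM.
\end{equation}
Apply \eqref{eq:chain} to $\Theta(y)=y_-^3$, with a cutoff in $\Core$ equal to one on $O'$. By \eqref{eq:mu}, $\int_{O'}y_-|\nabla y|^2\le C\delta^2$. H\"older's inequality with $m=\log M$ and the bound $\delta\ge1/M$ then give
\begin{equation}\label{eq:over}
\int_{O'}y_-|\nabla y|^2\big(|D^2y|+|\nabla y|\big)\le(C\delta^2)^{1-1/m}(CM^2)^{1/m}\,CmM\le C\delta^2M\log M.
\end{equation}

Let $\vartheta(r)=(\delta+r_+)^{-1}+\delta^{-2}r_-$, so that $\vartheta'(r)=-(\delta+r_+)^{-2}$. An integration by parts in space shows that
\[
Y:=\int_Q\frac{\eta^4|\nabla y|^4}{(\delta+y_+)^2}=\int_Q\vartheta(y)\diver\big(\eta^4|\nabla y|^2\nabla y\big)\le C\int_Q\eta^2\vartheta(y)|\nabla y|^2\big(|D^2y|+|\nabla y|\big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:basic} and \eqref{eq:interior}, the first summand of $\vartheta$ contributes at most $C\sqrt{YM}$. By \eqref{eq:over}, the second contributes at most $CM\log M$. Hence $Y\le CM\log M$. Since $(\delta+y_+)^2\le2(\delta^2+y^2)$, the lemma follows.
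\end{proof}

The next estimate is the main step. It gains a factor $\delta$ away from the level $y=0$. The proof combines integrations by parts so that all indefinite terms cancel, in the spirit of \cite{JM}.

\begin{prop}\label{prop:bern}
For every compact $O\subset\Core$,
\[
\int_O\Big(|\nabla y|^4+|y|\,|D^2y|^2+|y|\,|\partial_ty|^2\Big)\le C\delta M\log M.
\]
\end{prop}

\begin{proof}
Let $Z(r)=N\sqrt{\delta^2+r^2}-r^2$. For $|r|\le N/2$,
\begin{equation}\label{eq:Z}
\frac N2\sqrt{\delta^2+r^2}\le Z\le N\sqrt{\delta^2+r^2},\qquad|Z'|\le2N,\qquad Z''\le\frac{N\delta}{\delta^2+r^2}-2.
\end{equation}
Evaluate $Z$ and its derivatives at $y$, and put $v=|\nabla y|^2$. For smooth $y$,
\begin{align*}
\partial_t(Zv)-2\diver(Z\,\partial_ty\,\nabla y)&=-Z'v\,\partial_ty-2Z\,\partial_ty\,\Delta y,\\
\diver\big[Z(\Delta y\,\nabla y-D^2y\,\nabla y)\big]&=Z\big((\Delta y)^2-|D^2y|^2\big)+Z'\big(v\Delta y-D^2y\,\nabla y\cdot\nabla y\big),\\
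\diver(Z'v\nabla y)&=Z''v^2+Z'\big(v\Delta y+2D^2y\,\nabla y\cdot\nabla y\big).
\end{align*}
Multiply these identities by $3/2$, $1$, and $1/2$, add them, and insert $\partial_ty=\Delta y+f$. We obtain
\begin{equation}\label{eq:key}
Z\big(|D^2y|^2+2(\Delta y)^2\big)-\frac12Z''v^2=-3Zf\Delta y-\frac32Z'fv-\frac32\partial_t(Zv)+\diver\boldsymbol P,
\end{equation}
where
\[
\boldsymbol P=Z\big((2\Delta y+3f)\nabla y+D^2y\,\nabla y\big)-\tfrac12Z'v\nabla y.
\]
Since $\partial_ty$ and $D^2y$ lie in $L^m_{\rm loc}(Q)$ for every finite $m$, mollification shows that \eqref{eq:key} holds for our $y$ in the sense of distributions.

Test \eqref{eq:key} with $\eta^4$, where $\eta$ and $O'$ are as in the previous proof. By Young's inequality, the terms $\eta^4Z|f||\Delta y|$, $\eta^3Z|D^2y||\nabla y|$, and $\eta^3|\nabla y|^3$ can be absorbed. Using \eqref{eq:Z}, we arrive at
\[
\int_Q\eta^4\big(Z|D^2y|^2+v^2\big)\le C\int_{O'}\Big(\frac{\delta\,v^2}{\delta^2+y^2}+Zf^2+\mu v+v+1\Big).
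\]
Lemma \ref{lem:layer} bounds the first term on the right by $C\delta M\log M$. From \eqref{eq:mu} and the same lemma,
\begin{gather*}
\int_{O'}Zf^2\le C+CM\int_Q\mu\sqrt{\delta^2+y^2}\le C+C\delta M,\\
\int_{O'}\mu v\le\Big(\int_Q\mu^2(\delta^2+y^2)\Big)^{1/2}\Big(\int_{O'}\frac{v^2}{\delta^2+y^2}\Big)^{1/2}\le C\delta M\log M.
\end{gather*}
The remaining terms are bounded by \eqref{eq:basic}, and $\delta M\ge1$. Finally, $Z|\partial_ty|^2\le CZ(|D^2y|^2+f^2)$.
\end{proof}

\begin{thm}\label{thm:lower}
For every core plan there is $c>0$ such that $\Def(\chi)\ge c\,(M\log M)^{-2/3}$ for all large $M$ and all $\chi\in\UM$.
\end{thm}

\begin{proof}
Put $\delta=\max\{\Def(\chi)^{1/2},1/M\}$. We may assume that $\delta$ is smaller than any fixed constant. Choose $0\le\eta\in C_c^\infty(\Core)$ with $\int_Q\eta\mb>0$, and $b_0>0$ with $\pb-N/2\ge2b_0$ on $\supp\eta$. The set $A=\{y<b_0\}\cap\supp\eta$ has measure at most $\delta^2/b_0^2$. We apply \eqref{eq:chain} to $\Theta(y)=\frac12(b_0-y)_+^2$. By \eqref{eq:mu} and \eqref{eq:oneside},
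\[
\int_A\eta|\nabla y|^2\ge\int_Q\eta\mu\,(b_0-|y|)-C|A|\ge b_0\int_Q\eta\mb-C\delta\ge c.
\]
Therefore $c\le|A|\int_A|\nabla y|^4\le C\delta^3M\log M$, by Proposition \ref{prop:bern}. For large $M$ this excludes $\delta=1/M$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:L2}
The proof also gives $c\le\int_A\eta\mu\le C\delta\norm{\chi}_{L^2(Q)}$ for small $\delta$. Hence the defect is bounded away from zero on every bounded subset of $L^2(Q)$. This applies to the admissible sets of \cite{CM}, whatever their pointwise bounds, if the bound in $L^2(V)$ is kept fixed.
\end{remark}

\section{A therapy made of moving spots}\label{sec:upper}

We construct one spot in $\RR^3$, superpose many of them at random, and then pass to the state system. The starting point is the potential of a point source that moves at unit speed during $(0,L)$, familiar from heat conduction \cite{Ro}:
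\[
P(x,t)=\int_0^{\min\{t,L\}}G(x-\tau e_1,t-\tau)\dd\tau,\qquad t>0.
\]
Truncating $P$ at height one moves its source onto a thin shell on which the potential is almost constant.

\begin{lemma}\label{lem:spot}
Let $0<a\le1/4$ and $L>0$. There is a function $\Phi$, vanishing for $t\le0$, such that $0\le\Phi\le\min\{P,1\}$ and $\kappa=(\partial_t-\Delta)\Phi$ has the following properties, with absolute constants.
\begin{enumerate}[(i)]
\item $0\le\kappa\le Ca^{-1}\log^2(1/a)$ and $\int_0^t\int_{\RR^3}\kappa\le\min\{t,L\}$.
\item For $t>a$, one has $\Phi=P$ wherever $P\le1/2$, and $\kappa=0$ unless $|x-te_1|\le1$ and $t\le L+1$.
\item $\int_a^\infty\int_{\RR^3}\kappa\,(\Phi-1)^2\le C(a+a^2L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x'=x-te_1$, $r=|x'|$, $s_0=(t-L)_+$, and $\hat t=\min\{t,1\}$. Then
\[
P=e^{-x_1'/2}\int_{s_0}^tG(x',s)e^{-s/4}\dd s\le\frac{e^{-(r+x_1')/2}}{4\pi r},\qquad P\le\int_{s_0}^\infty(4\pi s)^{-3/2}\dd s.
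\]
Thus $P\ge1/2$ implies $r\le1$ and $s_0\le1$. We claim that
\begin{equation}\label{eq:gradP}
|\nabla P|\le C\,\hat t^{-1/2}\log(2/\hat t\,)\qquad\text{where }1/2\le P\le3/2.
\end{equation}
At such a point,
\[
|\nabla P|\le C+C\int_{s_0}^t\frac rs\,G(x',s)e^{-s/4}\dd s.
\]
Let $s_1=\max\{r^2,s_0\}$, which is positive because $P$ is finite. If $s_1<\hat t/2$, integration over $(s_1,2s_1)$ gives $P\ge cs_1^{-1/2}$, so $s_1\ge c$. In all cases, then, $s_1\ge c\hat t$. If $s_1=s_0$, we have $r/s\le s_0^{-1/2}$ in the integral, and \eqref{eq:gradP} follows. If $s_1=r^2$, split the integral at $s=r^2/(16\log(2/r))$. Above this value, $r/s\le16r^{-1}\log(2/r)$. The part below it is at most
\[
Cr^{-2}\int_{16\log(2/r)}^\infty v^{1/2}e^{-v/4}\dd v\le C.
\]
This proves \eqref{eq:gradP}.

Let $\phi$ be a smooth even probability density supported in $[-1,1]$, and set
\[
\Theta(v,d)=\int_{-1}^1\min\{v,1+d\,s\}\,\phi(s)\dd s,\qquad v\ge0,\quad0<d\le1/2.
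\]
Then $\Theta=v$ for $v\le1-d$, $\Theta=1$ for $v\ge1+d$, and $0\le\Theta\le\min\{v,1\}$. Moreover, $0\le-\Theta_{vv}\le C/d$ and $0\le-\Theta_d\le1$. Both derivatives vanish unless $|v-1|\le d$, in which case $|\Theta-1|\le d$. We define
\[
\Phi=\gamma(t)\,\Theta(P,d(t)),\qquad d(t)=\min\Big\{\frac12,\ a+\frac at\Big\},\qquad\gamma(t)=\min\Big\{1,\frac{t^2}{a^2}\Big\}.
\]
For $t>0$, the function $P$ solves the heat equation off the path of the source, and $\Theta(P,d)=1$ near that path. Hence
\[
\kappa=\gamma'\Theta-\gamma\,\Theta_{vv}|\nabla P|^2+\gamma\,d'\,\Theta_d\ge0.
\]
There is no contribution at $t=0$, because $\Phi\le t^2/a^2$. We have $\gamma'+|d'|\le C/a$. Also $\hat t\,d(t)\ge a/2$ for $t\ge a$, and $d=1/2$ for $t\le a$. Together with \eqref{eq:gradP}, this gives the pointwise bound in (i). The integral bound follows from $\int_0^t\int\kappa=\int\Phi(t)\le\int P(t)=\min\{t,L\}$, and (ii) is now clear.

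The integral in (iii) is at most $\int_0^\infty\int\kappa\,d(t)^2$. Since $d$ is nonincreasing, (i) and the layer-cake formula bound it by $\int_0^Ld(t)^2\dd t\le C(a+a^2L)$.
\end{proof}

We write $d_{\Supp}(x,t)=\min\{|x-x'|+|t-t'|^{1/2}:(x',t')\in\Supp\}$ and
\[
\epsilon_a=a^2\log(1/a).
\]

\begin{lemma}\label{lem:cloud}
Let $0\le\rho\in L^\infty(\RR^4)\cap BV(\RR^4)$ be supported in $\Supp$, and let $0\le w_0\in L^1(Q)$. For every small $a$ there are bounded functions $\kappa^0,\kappa^1\ge0$ on $\RR^3\times(0,T)$ such that
\begin{equation}\label{eq:cap}
\kappa^1\le Ca^{-3}\log^2(1/a),\qquad d_{\Supp}\le Ca\quad\text{on }\supp\kappa^1,
\end{equation}
and $U=\GG(\kappa^0+\kappa^1-\rho)$ satisfies
\begin{equation}\label{eq:cloud}
\int_Q\Big(w_0U^2+\kappa^1(U-1)^2+\kappa^0(1+U^2)\Big)+\int_\Omega U(T)^2\le C\epsilon_a.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the paths.} Let $\rho_a$ be a mollification of $\rho$ at scale $a$ in space and $a^2$ in time. The function $\GG\rho$, extended by zero to $t<0$, is Lipschitz in $x$ and $1/2$-H\"older in $t$. The part of $\rho_a$ at negative times has potential at most $Ca^2$. Thus $|\GG\rho_a-\GG\rho|\le Ca$.

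Consider the triples $j=(x_0,\ell,I)$, where $x_0\in\RR^3$, $\ell>0$, and $I=(t_j,t_j')$ is a connected component of
\[
\{\tau\in(0,T):\rho_a(x_0+\tau e_1/a,\tau)>\ell\}.
\]
Let $\Pi$ be the measure $a^{-1}\dd x_0\dd\ell$ times the counting measure on the components. By the one-dimensional coarea formula and by Fubini's theorem,
\begin{equation}\label{eq:Pi}
\begin{gathered}
\int\dd\Pi\le\frac1a\int_{\RR^3}\rho_a(\cdot,0)+\frac1a\int_{\RR^4}\Big|\partial_t\rho_a+\frac1a\partial_1\rho_a\Big|\le\frac C{a^2},\\
\int|I|\dd\Pi=\frac1a\int_0^T\!\!\int_{\RR^3}\rho_a\le\frac Ca.
\end{gathered}
\end{equation}
For each $j$, take the functions of Lemma \ref{lem:spot} with $L=|I|/a^2$. Let $P_j$, $\Phi_j$, $\kappa_j$ be the values of $P$, $\Phi$, $a^{-2}\kappa$ at
\[
\Big(\frac{x-x_0-t_je_1/a}{a},\ \frac{t-t_j}{a^2}\Big).
\]
Then $\Phi_j=\GG\kappa_j$, and
\[
P_j(x,t)=a\int_{I\cap(0,t)}G(x-x_0-\tau e_1/a,t-\tau)\dd\tau,\qquad\int P_j\dd\Pi=\GG\rho_a.
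\]
Split $\kappa_j=\kappa_j^0+\kappa_j^1$ according to whether $t\le t_j+a^3$ or not. By Lemma \ref{lem:spot},
\begin{equation}\label{eq:masses}
\iint\kappa_j^0\le a^4,\qquad\iint\kappa_j^1\le a|I|,\qquad\iint\kappa_j^1(\Phi_j-1)^2\le C(a^4+a^3|I|).
\end{equation}
Let $\Xi$ be a Poisson process with intensity $\Pi$, and put $\kappa^i=\sum_{j\in\Xi}\kappa_j^i$. Then $U=\sum_{j\in\Xi}\Phi_j-\GG\rho$.

\emph{Step 2: fluctuations.} For fixed $(x_0,\ell)$ the intervals $I$ are disjoint, and there are none unless $\ell<\norm{\rho}_{L^\infty}$. Hence, at every $(x,t)\in\RR^3\times[0,T]$,
\begin{align*}
\int P_j^2\dd\Pi&\le Ca\int_{\RR^3}\Big(\int_0^TG(x'+se_1/a,s)\dd s\Big)^2\dd x'\\
&=Ca\int_0^T\!\!\int_0^TG\big((s-s')e_1/a,\,s+s'\big)\dd s\dd s'\\
&\le Ca\int_0^{2T}v^{-3/2}\min\{v,a\sqrt v\}\dd v\le C\epsilon_a.
\end{align*}
This is where the speed $1/a$ is used. Next,
\[
0\le P_j-\Phi_j\le2P_j^2+P_j1_{\{t\le t_j+a^3\}}.
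\]
The last term involves only times $\tau\in(t-a^3,t)$, so its $\Pi$-integral is at most $a^3\norm{\rho}_{L^\infty}$. By \ref{F:Poisson}, $|\EE U|\le Ca$ and the variance of $U$ is at most $C\epsilon_a$. Therefore
\[
\EE\,U(x,t)^2\le C\epsilon_a\qquad\text{for all }(x,t)\in\RR^3\times[0,T].
\]
The Mecke formula, \eqref{eq:Pi}, and \eqref{eq:masses} now give
\begin{align*}
\EE\int_Q\kappa^1(U-1)^2&=\int\!\!\int_Q\kappa_j^1\,\EE(U+\Phi_j-1)^2\dd\Pi\le C\int\big(a^4+a^3|I|+\epsilon_aa|I|\big)\dd\Pi\le C\epsilon_a,\\
\EE\int_Q\kappa^0(1+U^2)&=\int\!\!\int_Q\kappa_j^0\,\big(1+\EE(U+\Phi_j)^2\big)\dd\Pi\le Ca^2.
\end{align*}
By Markov's inequality, \eqref{eq:cloud} holds with probability at least $1/2$.

\emph{Step 3: overlaps.} Lemma \ref{lem:spot}(ii) shows that every $\kappa_j^1$ is supported in $\{d_{\Supp}\le Ca\}$. Cover this set by $Ca^{-5}$ cylinders $B_a(x)\times[t,t+a^2]$. If the support of $\kappa_j^1$ meets such a cylinder, then $|x_0+te_1/a-x|\le3a$ and $I$ meets $(t-2a^2,t+2a^2)$. On that interval, $\rho_a$ has variation at most $C$ along the path. By the coarea formula, these indices $j$ form a set of $\Pi$-measure at most $Ca^2$, which contains three or more points of $\Xi$ with probability at most $Ca^6$.

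With probability at least $1-Ca$, therefore, no point lies in more than two supports. Then \eqref{eq:cap} follows from Lemma \ref{lem:spot}(i). For small $a$, some realization satisfies both \eqref{eq:cap} and \eqref{eq:cloud}.
\end{proof}

\begin{thm}\label{thm:upper}
For every core plan and all large $M$ there is $\chi\in\UM$ such that
\[
\Def(\chi)+\norm{\varphi(T)-\pb(T)}_H^2+\int_Q\mu\,d_{\Supp}^2\le C\,M^{-2/3}(\log M)^{7/3}.
\]
\end{thm}

\begin{proof}
Let $b$ be the product of $\pb-N/2$ with a function in $C_c^\infty(\Omega)$ that equals one near the spatial projection of $\Supp$. Near $\Supp$ we have $b=\pb-N/2\ge c$. Define $\rho=\mb/b$ on $\Supp$ and $\rho=0$ elsewhere. In $Q$ this is the product of $\cb$ with a Lipschitz function of $\pb\in H^1(Q)$, so $\rho$ is bounded and of bounded variation. We apply Lemma \ref{lem:cloud} with $w_0=1+|\partial_tb+\Delta b|^2+|\nabla b|^2$.

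Put $\hat h(s)=h(\min\{s,N/2\})$. For small $a$ we have $b\kappa^1\ge0$, so Proposition \ref{prop:state} provides a solution with kill rate
\[
\mu=\frac4N\,b\kappa^1\,\hat h(\varphi)=b\kappa^1-\varrho,\qquad\varrho=b\kappa^1\Big(1-\frac{2\varphi}N\Big)_+^2\ge0.
\]
We estimate this solution first and identify its control afterwards.

\emph{Step 1: the tracking error.} The bounded function $e=\pb-\varphi-bU\in H^1(H)\cap L^2(W)$ vanishes at $t=0$ and solves
\begin{equation}\label{eq:e}
\partial_te-\Delta e=f_0+\diver f_1-\varrho-b\kappa^0,
\end{equation}
where $f_0=\overline F-F-(\partial_tb+\Delta b)U$ and $f_1=2U\nabla b$. On the support of $\kappa^1$,
\begin{equation}\label{eq:level}
N/2-\varphi=e+b(U-1).
\end{equation}
If $\varrho>0$ and $e<0$, then both $N/2-\varphi$ and $|e|$ lie between $0$ and $b(U-1)$. Also $|e|\le C(1+|U|)$ everywhere. Hence
\[
\varrho\,e_-\le C\kappa^1(U-1)^2,\qquad|b\kappa^0e|\le C\kappa^0(1+U^2).
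\]
By \eqref{eq:lip} and \eqref{eq:cloud}, $\int_{Q_t}(f_0^2+|f_1|^2)\le C\int_{Q_t}e^2+C\epsilon_a$. We test \eqref{eq:e} with $e$ and apply Gronwall's lemma to obtain
\begin{equation}\label{eq:eest}
\sup_t\norm{e(t)}_H^2+\int_Q\big(|\nabla e|^2+\varrho|e|+|b\kappa^0e|+f_0^2+|f_1|^2\big)\le C\epsilon_a.
\end{equation}
In particular, $\norm{\varphi-\pb}_{L^2(Q)}^2+\norm{\varphi(T)-\pb(T)}_H^2\le C\epsilon_a$.

\emph{Step 2: the error on the spots.} Let $E=\exp\varphi$, so that $1\le E\le\exp N$. The equations for $\varphi$ and $e$ give
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int_\Omega Ee^2+\int_\Omega Ee^2\big(|\nabla\varphi|^2+\mu\big)
={}&\int_\Omega E\big(e^2F-2e\nabla e\cdot\nabla\varphi+2e(f_0-\varrho-b\kappa^0)\big)\\
&-2\int_\Omega E\,(\nabla e+f_1)\cdot(\nabla e+e\nabla\varphi).
\end{align*}
The terms containing $e\nabla\varphi$ are absorbed by Young's inequality. By \eqref{eq:eest}, $\int_Q\mu e^2\le C\epsilon_a$. With \eqref{eq:level} and \eqref{eq:cloud}, this yields
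\begin{equation}\label{eq:waste}
\int_Q\mu\,(\varphi-N/2)^2\le C\epsilon_a.
\end{equation}

\emph{Step 3: the control.} Since $\pb<N$ on $\Supp$, Step 1 and \eqref{eq:oneside} show that $\varphi\le N-c$ on the support of $\kappa^1$ for small $a$. Define
\[
\chi=\frac4N\,b\kappa^1\,\frac{\hat h(\varphi)}{h(\varphi)}
\]
there, with the quotient equal to one where $\varphi\le N/2$, and put $\chi=0$ elsewhere. Then $\chi h(\varphi)=\mu$, so our solution is the state of $\chi$ in \eqref{eq:state}. Moreover, $0\le\chi\le C_1a^{-3}\log^2(1/a)$.

Where $\varphi\ge N/4$ we have $\chi\le C\mu$, and \eqref{eq:waste} bounds the waste. Where $\varphi<N/4$ and $\chi>0$, \eqref{eq:level} gives $b(U-1)\ge N/8$ or $e\ge N/8$, so $\chi\le C\kappa^1(U-1)^2+C\varrho|e|$. Altogether $\WW(\chi)\le C\epsilon_a$. Furthermore, $\int_Q\mu\,d_{\Supp}^2\le Ca^2$ by \eqref{eq:basic} and \eqref{eq:cap}. We finally choose $a$ with $C_1a^{-3}\log^2(1/a)=M$, which gives $\epsilon_a\le CM^{-2/3}(\log M)^{7/3}$.
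\end{proof}

\section{Length and time scales of efficient therapies}\label{sec:scales}

We now show that the scales of this construction are forced. We return to the setting of Section \ref{sec:lower}. Fix $\eta\in C_c^\infty(\Core)$ with $0\le\eta\le1$ and $\int_Q\eta\mb>0$, and extend $w=\eta(\pb-\varphi)$ by zero to $\RR^4$. For $R,\tau\ge0$, let $w^{R,\tau}$ be the convolution of $w$ with the centered Gaussian of standard deviation $R$ in each space variable and $\tau$ in time. A zero parameter means no averaging in those variables. The quantity
\[
D_\chi(R,\tau)=\int_Q\eta\mu\,w^{R,\tau}
\]
measures the mean depletion of the tumor within distance $R$ and time $\tau$ of the points where the drug acts.

Let $\widehat w(k,\omega)$ be the unitary Fourier transform of $w$ in space and time, and let $\en$ be the measure $|k|^2|\widehat w|^2\dd k\dd\omega$. Its total mass is bounded, by \eqref{eq:basic}.

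\begin{lemma}\label{lem:freq}
Uniformly in $R,\tau\ge0$,
\begin{equation}\label{eq:D}
D_\chi(R,\tau)=\int e^{-(R^2|k|^2+\tau^2\omega^2)/2}\dd\en+O(\delta).
\end{equation}
Moreover, for $0<s\le1$ and $0<r\le\sqrt\tau\le1$,
\begin{align}
\en\big(|k|^2+|\omega|\ge r^{-2}\big)&\le Cs+Cr^2s^{-2}\delta M\log M,\label{eq:high}\\
\en\big(|k|\le1/r,\ |\omega|\le1/\tau\big)&\le Cr^{-1}\big(\delta^2\tau^{-1/2}+\tau^{3/2}\big).\label{eq:slow}
\end{align}
\end{lemma}

\begin{proof}
Put $\nu=\eta\mu\ge0$. We have $(\partial_t-\Delta)w=\nu+f_2$, with $\norm{f_2}_{L^2}\le C$ and $\norm{w}_{L^2}\le\delta$. Multiply by $w^{R,\tau}$ and use Plancherel's theorem. The time derivative contributes nothing, since the Gaussian is even, and \eqref{eq:D} follows.

Choose a smooth $\Theta$ with $\Theta=0$ on $[-s,s]$, $\Theta'=1$ outside $[-2s,2s]$, $0\le\Theta'\le1$, and $|\Theta''|\le C/s$. Write
\[
w=w_1+w_2,\qquad w_1=\eta\,(\Theta(y)-y),\qquad w_2=\eta\,(\pb-N/2-\Theta(y)).
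\]
Identity \eqref{eq:chain}, for the even function vanishing at zero whose second derivative is $1_{(-2s,2s)}$, shows that $|\nabla y|^2$ has integral at most $Cs$ over $\{|y|<2s\}\cap\supp\eta$. Hence $\norm{\nabla w_1}_{L^2}^2\le Cs$. By Proposition \ref{prop:bern},
\[
\norm{D^2w_2}_{L^2}^2+\norm{\partial_tw_2}_{L^2}^2\le Cs^{-2}\delta M\log M.
\]
On the set in \eqref{eq:high} we have $|k|^2\le r^2(|k|^2+|\omega|)^2$, which proves that estimate.

For \eqref{eq:slow} we use the sign of the dose. Define
\[
\Sigma(r)=\int|\widehat\nu|^2e^{-r^2|k|^2-\tau^2\omega^2}\dd k\dd\omega
=\frac{c}{r^3\tau}\iint e^{-\frac{|x-x'|^2}{4r^2}-\frac{|t-t'|^2}{4\tau^2}}\,\nu(x,t)\,\nu(x',t').
\]
Since $\nu\ge0$, the function $r^3\Sigma(r)$ is nondecreasing. From $\widehat\nu=(i\omega+|k|^2)\widehat w-\widehat f_2$ we get $\Sigma(\sqrt\tau)\le C(\delta^2\tau^{-2}+1)$. Thus
\[
\Sigma(r')\le C(r')^{-3}\big(\delta^2\tau^{-1/2}+\tau^{3/2}\big)\qquad\text{for }r'\le\sqrt\tau.
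\]
The set $\{1/(2r')\le|k|\le1/r',\ |\omega|\le1/\tau\}$ has $\en$-measure at most $C(r')^2(\Sigma(r')+1)$. We sum over $r'=r,2r,4r,\dots$ up to $\sqrt\tau$. The remaining frequencies satisfy $|k|\le\tau^{-1/2}$ and contribute at most $\delta^2/\tau$. Since $r\le\sqrt\tau$, this gives \eqref{eq:slow}.
\end{proof}

\begin{thm}\label{thm:scales}
Fix a core plan, and let $\chi_M\in\UM$ satisfy $\Def(\chi_M)\le M^{-2/3+o(1)}$ as $M\to\infty$. Let $\theta>0$, and put $D_*=\int_Q\eta^2\mb\,(\pb-N/2)>0$. Then
\[
\lim_{M\to\infty}D_{\chi_M}(R_M,\tau_M)=
\begin{cases}
D_*&\text{if }R_M\le M^{-1/3-\theta}\text{ and }\tau_M\le M^{-2/3-\theta},\\[1mm]
0&\text{if }R_M\ge M^{-1/3+\theta}\text{ or }\tau_M\ge M^{-2/3+\theta}.
\end{cases}
\]
\end{thm}

\begin{proof}
Put $a=M^{-1/3}$ and take $\delta=a^{1-o(1)}$. By \eqref{eq:basic} and \eqref{eq:oneside}, the kill rates converge to $\mb$ against functions in $C_c(Q)$. Since $\int_Q\mu|y|\le C\delta$, it follows that $D_{\chi_M}(0,0)\to D_*$. By \eqref{eq:D}, the total mass of $\en$ tends to $D_*$.

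Fix $0<\gamma<\min\{\theta/2,1/4\}$ and let $r=a^{1+\gamma}$. Sending first $M\to\infty$ and then $s\to0$ in \eqref{eq:high}, we find $\en(|k|^2+|\omega|\ge r^{-2})\to0$. Next, $\en(|k|\le a^{-1+\gamma})\le\delta^2a^{-2+2\gamma}\to0$. Finally, with $\tau=a^{2-4\gamma}$, the right-hand side of \eqref{eq:slow} is at most $a^{\gamma-o(1)}+Ca^{2-7\gamma}$, which tends to zero. Hence $\en$ concentrates on
\[
a^{-1+\gamma}\le|k|\le a^{-1-\gamma},\qquad a^{-2+4\gamma}\le|\omega|\le a^{-2-2\gamma}.
\]
On this set the integrand in \eqref{eq:D} tends uniformly to one in the first case and to zero in the second.
\end{proof}

The second case allows $R_M=0$. At the very place where the drug acts, the depletion is therefore lost on averaging over a time $M^{-2/3+\theta}$. The next theorem shows what it costs to forbid such rapid changes. We write
\[
\TV(\chi)=\sup_{0<s<T}\frac1s\int_0^{T-s}\!\!\int_\Omega|\chi(x,t+s)-\chi(x,t)|\dd x\dd t.
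\]
A bound on $\TV$ puts no restriction on the spatial pattern of a time-independent control.

\begin{thm}\label{thm:static}
For every core plan and every $C_{\rm tv}\ge0$ there is $c>0$ such that $\Def(\chi)\ge c\,(M\log M)^{-1/2}$ for all large $M$ and all $\chi\in\UM$ with $\TV(\chi)\le C_{\rm tv}$.
\end{thm}

\begin{proof}
Again put $\delta=\max\{\Def(\chi)^{1/2},1/M\}$ and assume that $\delta$ is small. Choose a closed ball $O\subset\Core$ with $\int_O\mb>0$, and take $\eta=1$ near $O$. By \eqref{eq:oneside}, $\int_O\chi\ge c$. The bound on $\TV(\chi)$ provides a small fixed $\tau_0>0$ such that
\[
\int_O\min\{\chi(x,t),\chi(x,t+s)\}\dd x\dd t\ge c\qquad\text{for }0<s<\tau_0.
\]
Let $b_0\in(0,N/4]$ satisfy $\pb-N/2\ge2b_0$ on $\supp\eta$. If $|y|\le b_0$ at both $(x,t)\in O$ and $(x,t+s)$, then $\chi(x,t)\le C\mu(x,t)$ and $w(x,t+s)\ge b_0$. Therefore, everywhere on $O$,
\[
\min\{\chi(x,t),\chi(x,t+s)\}\le C\mu(x,t)\,w_+(x,t+s)+C(\chi y^2)(x,t)+C(\chi y^2)(x,t+s).
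\]
By \eqref{eq:oneside}, $w_+\le w+C\delta^{4/9}$. We integrate over $O$ and average over $s\in(0,\tau_0)$, where the Gaussian density is at least $c/\tau_0$. This gives $c\le CD_\chi(0,\tau_0)+C\delta^{4/9}$. By \eqref{eq:D}, there is $c_1>0$ with $\en(|\omega|\le1/\delta)\ge c_1$ when $\delta$ is small.

Choose first $s$ and then $c_2$ so small that \eqref{eq:high}, with
\[
r=\min\big\{c_2(\delta M\log M)^{-1/2},\ \sqrt\delta\big\},
\]
gives $\en(|k|\ge1/r)\le c_1/2$. Now \eqref{eq:slow} with $\tau=\delta$ yields
\[
c_1/2\le C\delta^{3/2}/r\le C\delta^2(M\log M)^{1/2}+C\delta.
\]
Thus $\delta^2\ge c\,(M\log M)^{-1/2}$, which for large $M$ is the claim.
\end{proof}

\section{The adjoint system and the scaling law for the optimal value}\label{sec:adjoint}

It remains to compare $J$ with $\Def$. The perturbations that matter are small in $L^2(Q)$ but have amplitude of order one. We therefore need a remainder that is quadratic in the $L^2(Q)$ norm, and for this we need bounded adjoint states.

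In this section, subscripts denote partial derivatives, and all coefficients are evaluated along the core plan. Given $q\in L^\infty(Q)$, we consider the lactate, displacement, and damage equations of the adjoint system in \cite{CM}:
\begin{subequations}\label{eq:adj}
\begin{align}
&-\partial_t\rr-\Delta\rr=F_\sigma q+\Lambda_\sigma\rr,\\
&-\diver\big[-\A\varepsilon(\partial_t\vv)+\B\varepsilon(\vv)+\sa\,\Psi_\varepsilon\big]=0,\\
&-\partial_t\sa-\Delta\sa=F_zq+\Lambda_z\rr-(\beta'+\pi')\sa-\B_z\varepsilon(\ub):\varepsilon(\vv).
\end{align}
\end{subequations}
Here $\Psi_\varepsilon$ is taken symmetric. The final values are zero, and the boundary conditions are $\partial_{\nnu}\rr=-\rr$, $\vv=0$, $\partial_{\nnu}\sa=0$. We define
\[
\KK q=F_\varphi q+\Lambda_\varphi\rr-\Psi_\varphi\sa-\B_\varphi\varepsilon(\ub):\varepsilon(\vv).
\]

\begin{lemma}\label{lem:adj}
The operator $\KK$ is bounded on $L^\infty(Q)$. There is a constant $C_0$, depending only on the data of the state system and on the core plan, such that every state satisfies
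\begin{equation}\label{eq:rem}
\Big|\int_Qq\,(F-\overline F)-\int_Q(\KK q)(\varphi-\pb)\Big|\le C_0\norm{q}_{L^\infty(Q)}\norm{\varphi-\pb}_{L^2(Q)}^2.
\end{equation}
\end{lemma}

\begin{proof}
The maximum principle gives $|\rr|\le C\norm{q}_{L^\infty}$. The second equation in \eqref{eq:adj} is equivalent to
\[
\varepsilon(\vv)(t)=-\int_t^T\TT\big[\B\varepsilon(\vv)+\sa\Psi_\varepsilon\big]\dd t'.
\]
Its coefficients $\B$ and $\Psi_\varepsilon$ belong to $L^\infty(X)$, by Proposition \ref{prop:state}. The third equation has bounded coefficients, and we write it in Duhamel form. By \ref{F:heat} and \ref{F:ell}, the pair $(\sa,\varepsilon(\vv))$ then solves a linear Volterra system in $X$ whose kernel has norm at most $C(t'-t)^{-1/2}$. Picard iteration gives a unique solution, with $|\sa|+|\varepsilon(\vv)|\le C\norm{q}_{L^\infty}$. This proves the first claim.

Let $(\xi,\rho,\oo,\zeta)$ be the difference between a state and the reference state, and put $\mathcal R=\xi^2+\rho^2+\zeta^2+|\varepsilon(\oo)|^2$. Since $\varepsilon(\ub)$ is bounded, Taylor's formula gives, with pointwise remainders,
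\begin{align*}
&F-\overline F=F_\varphi\xi+F_\sigma\rho+F_z\zeta+O(\mathcal R),\\
&\partial_t\rho-\Delta\rho=\Lambda_\varphi\xi+\Lambda_\sigma\rho+\Lambda_z\zeta+O(\mathcal R),\\
&-\diver\big[\A\varepsilon(\partial_t\oo)+\B\varepsilon(\oo)+(\xi\B_\varphi+\zeta\B_z)\varepsilon(\ub)+O(\mathcal R)\big]=0,\\
&\partial_t\zeta-\Delta\zeta=-(\beta'+\pi')\zeta-\Psi_\varphi\xi-\Psi_\varepsilon:\varepsilon(\oo)+O(\mathcal R).
\end{align*}
Test the last three equations with $\rr$, $\vv$, $\sa$, and use \eqref{eq:adj}. Up to errors of size $C\norm{q}_{L^\infty}\int_Q\mathcal R$, we find
\begin{align*}
\int_QqF_\sigma\rho&=\int_Q\rr\,(\Lambda_\varphi\xi+\Lambda_z\zeta),\\
\int_Q\sa\,\Psi_\varepsilon:\varepsilon(\oo)&=\int_Q(\xi\B_\varphi+\zeta\B_z)\varepsilon(\ub):\varepsilon(\vv),\\
\int_Q\zeta\big(F_zq+\Lambda_z\rr-\B_z\varepsilon(\ub):\varepsilon(\vv)\big)&=-\int_Q\sa\big(\Psi_\varphi\xi+\Psi_\varepsilon:\varepsilon(\oo)\big).
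\end{align*}
Combining them shows that $\int_Qq(F-\overline F)=\int_Q(\KK q)\xi$ up to the same error. By \eqref{eq:lip}, $\int_Q\mathcal R\le C\norm{\xi}_{L^2(Q)}^2$.
\end{proof}

Put $q_0=4\lambda/N$. By \eqref{eq:split}, this is the price of killing a unit of tumor mass without waste. Our last hypothesis ties the plan to the cost.
\begin{enumerate}[label=(H\arabic*),resume=hyp]
\item\label{H:cert} There is a function $q$ with $q,\nabla q,D^2q,\partial_tq\in L^\infty(Q)$ that solves
\[
-\partial_tq-\Delta q=\KK q+\alpha_1(\pb-\varphi_Q),\qquad\partial_{\nnu}q=0,\qquad q(T)=\alpha_2(\pb(T)-\varphi_\Omega)+\alpha_3,
\]
and satisfies
\[
q\le q_0\ \text{ in }Q,\qquad q=q_0\ \text{ on }\Supp,\qquad\alpha_1>2C_0\norm{q}_{L^\infty(Q)}.
\]
\end{enumerate}
The first two relations are the usual first-order conditions for minimizing $J_0(\varphi)+q_0\int_Q\mu$ over kill rates $\mu\ge0$. The third ensures quadratic growth.

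\begin{ex}
Every core plan satisfies \ref{H:cert} for suitable targets, with no smallness of the couplings in \eqref{eq:state}. Choose any $q$ of the stated regularity with $\partial_{\nnu}q=0$, $q\le q_0$, and $q=q_0$ on $\Supp$, for instance $q\equiv q_0$. Choose any $\alpha_1>2C_0\norm{q}_{L^\infty}$, $\alpha_2>0$, $\alpha_3\ge0$, and set
\[
\varphi_Q=\pb+\frac{\partial_tq+\Delta q+\KK q}{\alpha_1},\qquad\varphi_\Omega=\pb(T)-\frac{q(T)-\alpha_3}{\alpha_2}.
\]
These targets approach the plan uniformly as $\alpha_1,\alpha_2\to\infty$. If $p$ and $g$ are constants, then $\KK q=(ph'(\pb)-g)q$ and one can take $C_0=p/N$. For $q\equiv q_0$, the condition on the weight becomes $\alpha_1>8\lambda p/N^2$.
\end{ex}

\begin{thm}[Scaling law and structure of optimal therapies]\label{thm:main}
Let $\Omega\subset\RR^3$, assume {\rm(H1)--(H6)}, and let $\cb$ be a core plan that satisfies {\rm\ref{H:cert}}. Put
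\[
J_\infty=J_0(\pb)+\frac{4\lambda}N\int_Q\mb.
\]
\begin{enumerate}[(i)]
\item For all large $M$,
\[
c\,(M\log M)^{-2/3}\le\min_{\UM}J-J_\infty\le C\,M^{-2/3}(\log M)^{7/3}.
\]
\item Every family of minimizers $\chi_M\in\UM$ satisfies $\Def(\chi_M)\le CM^{-2/3}(\log M)^{7/3}$ for large $M$. Its densities converge to $\pb$ in $L^2(Q)$, the controls converge to $\frac4N\mb$ as distributions in $Q$, and the conclusion of Theorem \ref{thm:scales} holds.
\item For every $C_{\rm tv}\ge0$ there is $c>0$ such that, for all large $M$,
\[
\inf\{J(\chi):\chi\in\UM,\ \TV(\chi)\le C_{\rm tv}\}-J_\infty\ge c\,(M\log M)^{-1/2}.
\]
In particular, no such control is optimal when $M$ is large.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\chi\in\UM$ and $\xi=\varphi-\pb$. We test $\partial_t\xi-\Delta\xi=F-\overline F-(\mu-\mb)$ with $q$ and obtain
\[
\int_\Omega q(T)\xi(T)+\alpha_1\int_Q(\pb-\varphi_Q)\xi=R_0-\int_Qq\,(\mu-\mb),
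\]
where $R_0$ is the expression inside the absolute value in \eqref{eq:rem}. The left-hand side is the linear part of $J_0(\varphi)-J_0(\pb)$. By \eqref{eq:split}, $\lambda\int_Q\chi=q_0\int_Q\mu+\lambda\WW(\chi)$, and by \ref{H:cert}, $q\mb=q_0\mb$. Therefore
\begin{equation}\label{eq:exact}
J(\chi)-J_\infty=\frac{\alpha_1}2\norm{\xi}_{L^2(Q)}^2+R_0+\frac{\alpha_2}2\norm{\xi(T)}_H^2+\lambda\WW(\chi)+\int_Q(q_0-q)\mu.
\end{equation}
The nonnegative function $q_0-q$ vanishes on $\Supp$, which stays away from $\partial\Omega$. Its spatial gradient thus vanishes there too, and the regularity of $q$ gives $q_0-q\le Cd_{\Supp}^2$. From \eqref{eq:exact}, Lemma \ref{lem:adj}, and the lower bound on $\alpha_1$, we conclude that
\[
c\,\Def(\chi)\le J(\chi)-J_\infty\le C\Big(\Def(\chi)+\norm{\xi(T)}_H^2+\int_Q\mu\,d_{\Supp}^2\Big).
\]
Part (i) now follows from Theorems \ref{thm:lower} and \ref{thm:upper}. Part (ii) follows from (i), the left inequality, Remark \ref{rem:saving}, and Theorem \ref{thm:scales}. Part (iii) follows from Theorem \ref{thm:static} and (i).
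\end{proof}

\begin{remark}
We have not determined the exact power of the logarithm in (i), nor proved that the exponent in (iii) is attained. Theorem \ref{thm:scales} fixes the size and the residence time of the spots of a minimizer, but does not say that they travel along straight lines as in our construction. Plans that contain instantaneous doses, or that also treat the region $\{\pb\le N/2\}$, are not covered. Finally, the model lets the drug concentration be prescribed freely. With an equation for drug transport, the fine structures found here would have to compete with the diffusion of the drug.
\end{remark}

\end{document}
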